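# A Sharp Square-Root Law Beyond the Convergence Ball of a Newton–Traub-like Family with Large Parameters on Generic Polynomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far ball convergence results for the sixth-order family of Chicharro, Cordero, Garrido and Torregrosa can be improved when its parameters $(\lambda\alpha,\lambda^2\beta)$ are large. We treat generic polynomial systems in any finite dimension, with the integral divided difference. The largest complex ball of convergence has radius $(\rho_*+o(1))|\lambda|^{-1/2}$, with $\rho_*$ explicit. Nevertheless, for almost every system and almost every point from which Newton's method converges, the family converges to the same solution for all $|\lambda|\le R$ outside $O(\log^2R)$ discs of radius $R^{1/2+\gamma}$, for any $\gamma>0$. The exponent $1/2$ cannot be lowered in any dimension or any degree $n\ge2$. For a non-null set of systems and starting points, the method converges to a different solution on arbitrarily distant discs of radius $|\lambda|^{1/2-\gamma}$. For a single generic equation and every large $\lambda$, the bad starting points in a fixed small disc have area $|\lambda|^{-1+o(1)}$.

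**Keywords:** parametric family of methods; ball convergence; divided difference; polynomial system; exceptional set

## 1. Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $d\ge1$ and $n\ge2$. Denote by $\mathcal P$ the space of polynomial maps $\mathbb C^d\to\mathbb C^d$ of degree at most $n$ with coefficients in $\mathbb K$. For $F\in\mathcal P$, we approximate a solution $\xi\in\mathbb K^d$ of
$$F(x)=0\tag{1}$$
by the method of Chicharro, Cordero, Garrido and Torregrosa [1]:
$$\begin{aligned}y_k&=x_k-F'(x_k)^{-1}F(x_k),\\ z_k&=y_k-[w_k,y_k;F]^{-1}F(y_k),\\ x_{k+1}&=z_k-[w_k,y_k;F]^{-1}F(z_k).\end{aligned}\tag{2}$$
Here $[w,y;F]=\int_0^1F'(y+\tau(w-y))\,d\tau$ and
$$w_k=y_k+P(\lambda F(y_k)),\qquad P(v)=\alpha v+\beta v^2.\tag{3}$$
The square is taken coordinatewise, $(\alpha,\beta)\in\mathbb K^2\setminus\{0\}$ is fixed, and $\lambda\in\mathbb C$. This is the member of the family with parameters $(\lambda\alpha,\lambda^2\beta)$. It is also the member $(\alpha,\beta)$ applied to the rescaled equation $\lambda F(x)=0$. We say that the method *fails* if it meets a singular matrix or does not converge to $\xi$.

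Order six was established in [1]. Regmi, Argyros, Argyros and George [2] obtained a ball of convergence in Banach spaces from conditions on first derivatives and divided differences. Their radius depends on the parameters through a bound on $\|w_k-\xi\|$, and no converse is given. Large $\lambda$ arises easily: with the parameters used in the examples of [2], multiplying the equation by $c>0$ amounts to taking $\lambda=c^2$.

For example, let $F(x)=x+x^2$, $\xi=0$ and $(\alpha,\beta)=(-1,0)$. Then
$$y=\frac{x^2}{1+2x},\qquad [w,y;F]=1+2y-\lambda(y+y^2).\tag{4}$$
Newton's method converges to $0$ on the half-plane $\operatorname{Re}x>-1/2$. Method (2) breaks down at a point close to $\lambda^{-1/2}$.

Thus no ball can be uniform in $\lambda$, and the question is how much of Newton's basin is really lost. Under generic conditions, we prove the following.

- The largest complex ball has radius $(\rho_*+o(1))|\lambda|^{-1/2}$ (Theorem 1).
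- For almost every $F$ and almost every point of Newton's basin, the failing parameters with $|\lambda|\le R$ have area at most $R^{1+o(1)}$. The real ones have length at most $R^{1/2+o(1)}$. Each is about the square root of the total (Theorem 2).
- The area exponent is attained on a non-null set of data for all $d$, $n$ and $(\alpha,\beta)$. So is the length exponent for real systems with $n\ge3$ (Theorem 3).
- If $d=1$, the failing starting points in a fixed small disc have area $|\lambda|^{-1+o(1)}$ (Theorem 4).

The mechanism is that (2) follows Newton's method until the residual is small. It can then fail only through a nearly singular divided difference, which confines $\lambda$ to a relative width of about $|\lambda|^{-1/4}$. Outside a core of relative width about $|\lambda|^{-1/2}$, one such event only throws the iterate back, and failure requires a second one.

The sensitivity of Steffensen-type methods to scaling and to the starting point is well known. Their basins were compared numerically in [3]. Ezquerro et al. [4] recover Newton's starting points by adding a predictor phase, and Candela [5] removes the scale dependence by changing the node. Here the method is left unchanged. In one variable, the view of Traub-type maps as singular perturbations of Newton's map appears in [6]. Discarding parameters at successive close returns is an idea from one-dimensional dynamics [7]. We know of no earlier estimate of the exceptional sets of (2).

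Section 2 contains the theorems and proofs, Section 3 gives two examples, and Section 4 concludes.

## 2. Convergence Analysis of Method (2)

Norms are Euclidean, and $S(x,r)$ is an open ball in $\mathbb C^d$. The letter $C$ denotes constants, and $a\asymp b$ means $b/C\le a\le Cb$.

Suppose that $\Gamma=F'(\xi)$ is invertible. After a translation, $\xi=0$ and $F=\Gamma G$, where
$$G\in\mathcal G=\{G\in\mathcal P:\ G(0)=0,\ G'(0)=I\}.$$
The Newton map $N$ is the same for $F$ and $G$. One step of (2) reads
$$\begin{gathered}y=N(x),\qquad A=\int_0^1G'\big(y+\tau P(\lambda\Gamma G(y))\big)\,d\tau,\\ z=y-A^{-1}G(y),\qquad x_+=z-A^{-1}G(z).\end{gathered}\tag{5}$$
Set $p=(n-1)\deg P$ and $q=dp$, and define
$$M(v)=\int_0^1G'(\tau P(v))\,d\tau,\qquad D(v)=\det M(v),\qquad H(u)=\tfrac12G''(0)(u,u).\tag{6}$$
Then $D(0)=1$ and $\deg D\le q$.

Let $Q(u)$ be the resultant of $\mu\mapsto D(\mu u)$ and its derivative, with formal degrees $q$ and $q-1$. Up to sign, $Q(u)$ is the leading coefficient times the discriminant. It is a homogeneous polynomial of degree $q^2$, and it is nonzero exactly when $D(\mu u)$ has $q$ distinct zeros.

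We use the following conditions (C) at $\xi$.

- $(c_1)$ $F(\xi)=0$ and $F'(\xi)$ is invertible.
- $(c_2)$ $H(u)\neq0$ for all $u\in\mathbb C^d\setminus\{0\}$.
- $(c_3)$ $Q$ is not identically zero.

**Lemma 1.** *Almost every $F\in\mathcal P$, and almost every $G\in\mathcal G$, satisfies (C) at each of its zeros in $\mathbb K^d$.*

**Proof.** At the zero $0$, each of $(c_2)$ and $(c_3)$ is a Zariski-open condition on the complex coefficients of $G$. The first holds when $H(u)=u^2$.

For the second, take $G_i(x)=x_ig_i(x_i)$ with $g_i(0)=1$ and $\deg g_i=n-1$. Choose the $d(n-1)$ zeros of the $g_i$ to be distinct regular values of the scalar polynomial $P$. For $u=(1,\dots,1)$, the polynomial $D(\mu u)=\prod_ig_i(P(\mu))$ then has $q$ distinct zeros. Thus almost every $G$ satisfies (C) at $0$.

By Sard's theorem, applied to the constant term, almost every $F$ satisfies $(c_1)$ at all its zeros. The map
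$$\Phi(\xi,\Gamma,G)=\Gamma G(\cdot-\xi)$$
is a local diffeomorphism by the implicit function theorem. Images and preimages of null sets under $\Phi$ are therefore null. Taking images proves the claim for $F$, and then taking preimages proves it for $G$. □

From now on, (C) holds at $0$. By $(c_2)$, we have $\|H(u)\|\asymp\|u\|^2$. The polynomial map $H$ is thus proper, and hence onto. Since $D$ is not constant,
$$\rho_*=\min\{\|u\|:\ u\in\mathbb C^d,\ D(\Gamma H(u))=0\}\tag{7}$$
is finite and positive. Taylor's formula gives $N(x)=H(x)+O(\|x\|^3)$ and $N'(x)=O(\|x\|)$.

**Theorem 1.** *Assume (C). Let $\rho(\lambda)$ be the radius of the largest complex ball about $\xi$ that contains no failing starting point. Then $|\lambda|^{1/2}\rho(\lambda)\to\rho_*$ as $|\lambda|\to\infty$.*

**Proof.** Put $x=\lambda^{-1/2}u$. Uniformly for bounded $u$, we have $y\to0$ and $\lambda G(y)\to H(u)$. Hence $A\to M(\Gamma H(u))$.

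If $r<\rho_*$, then $A^{-1}$ is uniformly bounded for $\|u\|\le r$ and large $\lambda$. By (5), $\|x_+\|\le C\|x\|^2\le\|x\|/2$. So $\rho(\lambda)\ge r|\lambda|^{-1/2}$.

Conversely, let $u_*$ attain (7), and put $u=su_*$. The holomorphic function $s\mapsto\det A$ tends to $D(s^2\Gamma H(u_*))$, which equals $1$ at $s=0$ and vanishes at $s=1$. By Hurwitz's theorem, $A$ is singular for some $s=1+o(1)$. □

We turn to starting points outside this ball. Let $\mathcal N$ be the set of points whose Newton iterates $X_k$ are all defined, are nonzero, and tend to $0$. The points that land exactly on $0$ form a null set, since no rational map $N^k$ vanishes identically. For an orbit in $\mathcal N$, write
$$G(X_k)=t_ku_k,\qquad t_k>0,\quad\|u_k\|=1.$$

The expansions of $N$ and $N'$ give an $r_0>0$ with $S(0,r_0)\setminus\{0\}\subset\mathcal N$. Uniformly for orbits starting there,
$$t_k\asymp\|X_k\|,\qquad t_{k+1}\asymp t_k^2,\qquad t_k\le Ce^{-2^k/C},\tag{8}$$
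$$\|x-X_k\|\le\theta t_k,\ \ \theta\le1/C\quad\Longrightarrow\quad\|N(x)-X_{k+1}\|\le C\theta t_{k+1}.\tag{9}$$
Any other fixed orbit in $\mathcal N$ enters this ball after finitely many steps. It therefore satisfies (8) and (9) with its own constants.

Newton orbits do not depend on $\Gamma$, so most choices of $\Gamma$ keep their directions away from the zeros of $Q$. To prove this, we use the Carbery–Wright inequality [8]. If $V$ is a nonzero polynomial of degree at most $\ell$ in independent standard Gaussian variables, then
$$\Pr\big(|V|\le\varepsilon\|V\|_{L^2}\big)\le C_\ell\,\varepsilon^{1/\ell}.\tag{10}$$
For complex coefficients, apply the inequality to the real or imaginary part.

**Lemma 2.** *Let $W\ne0$ be a homogeneous polynomial of degree $\ell\ge1$ on $\mathbb C^d$, and let $u_k\in\mathbb K^d$, $k\ge1$, be unit vectors. Let $\mathcal E_k$ be a list of $O(k)$ unit vectors in $\mathbb C^d$, each a Borel function of $\Gamma u_k$. For almost every $\Gamma\in\mathbb K^{d\times d}$, there is $c>0$ such that*
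$$|W(\Gamma e)|\ge c\,4^{-k}\qquad\text{for all }k\text{ and all }e\in\mathcal E_k\cup\{u_k\}.$$

**Proof.** Give $\Gamma$ independent standard Gaussian entries. By (10), $|W(\Gamma u_k)|\le\varepsilon$ has probability at most $C\varepsilon^{1/\ell}$.

Condition on $v=\Gamma u_k$. Write $e\in\mathcal E_k$ as $au_k+e'$ with $e'\perp u_k$. By homogeneity, we may assume $a\ge0$. The restriction $Z$ of $\Gamma$ to $u_k^\perp$ is Gaussian and independent of $v$, and
$$W(\Gamma e)=V(Z):=W(av+Ze').$$
There is a complex matrix $Z_0$ with $\|Z_0\|\le\|v\|$ and $Z_0e'=\|e'\|v\|^{0}v$, that is, $Z_0e'$ equals $\|e'\|$ times $v$. For this matrix,
$$|V(Z_0)|=(a+\|e'\|)^\ell|W(v)|\ge|W(v)|.$$
Equivalence of norms on polynomials of degree at most $\ell$ gives $|W(v)|\le C(1+\|v\|)^\ell\|V\|_{L^2}$. Apply (10) and integrate over $v$. The event $|W(\Gamma e)|\le\varepsilon|W(v)|$ then has probability at most $C\varepsilon^{1/\ell}$.

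In particular, all these values of $W$ are almost surely nonzero. Take $\varepsilon=2^{-k}$ and apply the Borel–Cantelli lemma. □

We use the following conventions for the rest of this section. Fix $0<\gamma\le1/10$, let $R$ be large, and let $R/4\le|\lambda|\le4R$.

- We write $a\lesssim b$, or $a=\tilde O(b)$, if $|a|\le(\log R)^Cb$. We write $a\approx b$ if $a\lesssim b\lesssim a$. Constants may depend on $F$, $\gamma$ and a fixed orbit, but not on $R$, $\lambda$ or the iteration index.
- A unit vector $u$ is *good* if $|Q(\Gamma u)|\gtrsim1$.
- For $t\in\mathbb C$, a point $y$ has *type* $(t,u)$ if $\|y\|\le C|t|$ and $G(y)=t\,(u+\tilde O(R^{-\gamma}))$.

**Lemma 3.** *Let $u$ be good. Then $D(\mu\Gamma u)=\prod_{i=1}^q(1-\mu/\mu_i)$, where $|\mu_i|\approx1$ and $|\mu_i-\mu_l|\gtrsim1$ for $i\ne l$.*

*Suppose that $\|y\|\le C|t|$ and $G(y)=t(u+O(\theta))$, where $R^{-1}\le\theta\le1$. With $\mu=\lambda t$, the matrix in (5) satisfies*
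$$\begin{gathered}A=M(\mu\Gamma u)+O\big(\theta(1+|\mu|)^p\big),\qquad\|\operatorname{adj}A\|\le C(1+|\mu|)^{q-p},\\ \det A=D(\mu\Gamma u)+O\big(\theta(1+|\mu|)^q\big).\end{gathered}\tag{11}$$

**Proof.** The polynomial $D(\mu\Gamma u)$ has bounded coefficients and constant term $1$, so $|\mu_i|\ge1/C$. Since $u$ is good, its leading coefficient and its discriminant both have modulus $\gtrsim1$. This gives the upper bound on the zeros and their separation.

The matrix $A$ is a polynomial of total degree at most $p$ in $y$ and $v=\lambda\Gamma G(y)$. At $(y,v)=(0,\mu\Gamma u)$, it equals $M(\mu\Gamma u)$. Since $\|y\|+\|v-\mu\Gamma u\|\le C\theta|\mu|$, the estimates (11) follow. □

The next lemma shows that the two corrections have little effect while the residual is large.

**Lemma 4.** *Let $(X_k)$ be a fixed orbit in $\mathcal N$, or any orbit starting in $S(0,r_0)\setminus\{0\}$. Let $m\ge1$. Suppose that $t_k\ge R^{-3/4}$ and $u_k$ is good for $1\le k<m$. If $\|x_0-X_0\|\lesssim R^{-\gamma}t_0$, then (2) is defined up to $y_{m-1}$, and $y_{m-1}$ has type $(t_m,u_m)$.*

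**Proof.** By (8), $m\le\log_2\log R+C$. Put $\theta_k=\|x_k-X_k\|/t_k$, and suppose that $\theta_{k-1}\le R^{-\gamma/2}$. By (9),
$$\|y_{k-1}-X_k\|+\|G(y_{k-1})-t_ku_k\|\le C\theta_{k-1}t_k.\tag{12}$$
If $k<m$, then $|\mu|=|\lambda|t_k\ge R^{1/4}/4$. Lemma 3 gives $|\det A|\gtrsim|\mu|^q$, and hence $\|A^{-1}\|\lesssim|\mu|^{-p}\lesssim R^{-1/4}$.

On bounded sets, $\|G(x)\|\le C\|x\|$. So the two corrections move $y_{k-1}$ by $\tilde O(R^{-1/4})t_k$, and
$$\theta_k\le C\theta_{k-1}+\tilde O(R^{-1/4}).$$
The factor $C$ does not depend on $R$, so $C^m\lesssim1$. Thus $\theta_k\lesssim R^{-\gamma}$ uniformly for $k<m$, which closes the induction. Finally, apply (12) with $k=m$. □

**Lemma 5.** *Let $y$ have type $(t,u)$, with $u$ good and $|t|\le R^{-3/5}$. If the method, continued from $y$, fails, then*
$$|\det A|\lesssim R^{-1/4}\qquad\text{and}\qquad\lambda t=\mu_i\big(1+\tilde O(R^{-\gamma})\big)\ \text{ for some }i.$$

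**Proof.** By Theorem 1, either $A$ is singular or $\|x_+\|\ge R^{-1/2}/C$. Put $\mu=\lambda t$.

Suppose that $|\mu|\ge2\max|\mu_i|$ or $|\mu|\le\frac12\min|\mu_i|$. Then (11) gives $\|A^{-1}\|\lesssim1$, so $\|x_+\|\lesssim R^{-3/5}$, a contradiction. Hence $|\mu|\approx1$ and $|t|\approx R^{-1}$.

The first claim is clear if $|\det A|\le R^{-1/4}$. Otherwise, (5) and (11) give
$$\|z\|\lesssim\frac1{R|\det A|},\qquad\|x_+\|\lesssim\frac1{R|\det A|^2},$$
and the claim follows from the lower bound on $\|x_+\|$.

By (11), we now have $\prod_i|1-\mu/\mu_i|\lesssim R^{-\gamma}$. Every factor except the one for the nearest zero is $\gtrsim1$. This proves the second claim. □

**Lemma 6.** *Let $u$ be good, and put $\chi_i=-\prod_{l\ne i}(1-\mu_i/\mu_l)$, so that $|\chi_i|\approx1$. Let $h$ be holomorphic for $|\sigma|<1/8$, with*
$$h(\sigma)=D(\mu_i(1+\sigma)\Gamma u)+\tilde O(R^{-\gamma}).$$
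*In the disc $|\sigma|\le R^{-\gamma/2}$, the function $h$ has exactly one zero $\sigma_*$, and $|h(\sigma)|\approx|\sigma-\sigma_*|$. Moreover, $\sigma_*=\tilde O(R^{-\gamma})$ and $h'(\sigma_*)=\chi_i+\tilde O(R^{-\gamma})$.*

**Proof.** We have $h(0)=\tilde O(R^{-\gamma})$. Cauchy's estimates give $h'(\sigma)=\chi_i+\tilde O(R^{-\gamma}+|\sigma|)$ for $|\sigma|\le1/16$. On the stated disc, therefore,
$$h(\sigma)=\chi_i\sigma+\tilde O(R^{-\gamma}),\qquad|h(\sigma)-h(\sigma')|\approx|\sigma-\sigma'|.$$
Rouché's theorem gives the zero, and the other claims follow from these estimates. □

We can now describe the method near a singular divided difference. Let $u$ be good, and put $M_i=M(\mu_i\Gamma u)$. Since $\mu_i$ is a simple zero, the kernel of $M_i$ is spanned by a unit vector $e$. With $H^j$ the $j$-th iterate of $H$, set
$$e^{(j)}=H^j(e)/\|H^j(e)\|,\qquad J=\lceil\log_2(1/\gamma)\rceil.$$

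**Proposition 1.** *Let $R/2\le|\lambda_0|\le3R$, and let $\lambda(\sigma)$ be either $\lambda_0$ or $\lambda_0(1+\sigma)$. For $|\sigma|<1/8$, let $y(\sigma)$ be holomorphic and of type $(\mu_i(1+\sigma)/\lambda(\sigma),u)$. Let $\sigma_*$ be the zero of $h=\det A$ given by Lemmas 3 and 6, and put $\delta=\sigma-\sigma_*$.*

*(i) There is a vector $b$, independent of $\delta$, such that*
$$x_+=\frac b{\delta^2}+\tilde O\Big(\frac1{R|\delta|}\Big)\qquad\text{for }R^{-1/2}\lesssim|\delta|\lesssim R^{-1/4}.\tag{13}$$
*For some scalar $b_0=\tilde O(R^{-1})$, it satisfies*
$$b=\frac{\mu_i}{\lambda_0}\Big(\chi_i^{-2}(\operatorname{adj}M_i)^2u+\tilde O(R^{-\gamma})\Big),\qquad b=b_0\big(e+\tilde O(R^{-\gamma})\big).\tag{14}$$

*(ii) Suppose that $e^{(1)},\dots,e^{(J)}$ are good. The values $|\sigma|\le R^{-\gamma/2}$ for which the method, continued from $y(\sigma)$, fails are covered by $O(\log R)$ discs of radius $R^{-1/2+\gamma}$.*

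**Proof.** (i) Throughout $|\sigma|<1/8$, we have $A=\tilde O(1)$, and both $y$ and $G(y)$ are $\tilde O(R^{-1})$. Put $B=\operatorname{adj}A(\sigma_*)/h'(\sigma_*)$ and $g=G(y(\sigma_*))$. Cauchy's estimates give
$$A^{-1}=B/\delta+\tilde O(1),\qquad G(y)=g+\tilde O(|\delta|/R).$$
Thus $z=-Bg/\delta+\tilde O(R^{-1})$. Since $\|z\|^2\lesssim(R|\delta|)^{-2}\lesssim R^{-1}$, the vector $G(z)$ has the same expansion. This proves (13) with $b=B^2g$.

By (11) and Lemma 6, $A(\sigma_*)=M_i+\tilde O(R^{-\gamma})$ and $h'(\sigma_*)=\chi_i+\tilde O(R^{-\gamma})$. The first formula in (14) follows.

For the second, note that $A(\sigma_*)b=0$, so $\|M_ib\|\lesssim R^{-\gamma}\|b\|$. Jacobi's formula for the derivative of a determinant and $|\chi_i|\approx1$ give $\|\operatorname{adj}M_i\|\gtrsim1$. Since $\|M_i\|\lesssim1$, all nonzero singular values of $M_i$ are $\gtrsim1$. The component of $b$ orthogonal to $e$ is therefore $\tilde O(R^{-\gamma})\|b\|$.

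(ii) By Lemmas 5 and 6, failure implies $|\delta|\lesssim R^{-1/4}$. One disc covers $|\delta|\le R^{-1/2+\gamma}$. Divide the remaining range into $O(\log R)$ annuli
$$\Delta\le|\delta|\le2\Delta,\qquad R^{-1/2+\gamma}\le\Delta\lesssim R^{-1/4}.$$
Fix one that contains a failing value. At that value $\|x_+\|\ge R^{-1/2}/C$, while the error in (13) is $\tilde O(R^{-1/2-\gamma})$. Hence $|b_0|/\Delta^2\gtrsim R^{-1/2}$.

Write $\delta=\Delta s$ and $\zeta=b_0/\delta^2$. On the whole annulus $1/2<|s|<4$, we obtain
$$x_+=\zeta\big(e+\tilde O(R^{-\gamma})\big),\qquad R^{-1/2}\lesssim|\zeta|\lesssim R^{-2\gamma}.$$

We compare the later iterates with the Newton orbit of $\zeta e$. For $1\le j\le J$,
$$G(N^j(\zeta e))=\tau_j(s)\big(e^{(j)}+O(|\zeta|)\big),\qquad\tau_j(s)=\zeta^{2^j}\|H^j(e)\|=\tau_j(1)s^{-2^{j+1}}.$$
The directions of these residuals are good, because $Q$ is homogeneous and locally Lipschitz.

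Let $j\ge1$ be the first index with $|\tau_j(1)|\le R^{-2/3}$. The choice of $J$ gives $j\le J$. By Lemma 4, the method restarted at $x_+$ is defined up to its $j$-th Newton substep $y'$, for all $1/2<|s|<4$. Moreover, $y'$ has type $(\tau_j(s),e^{(j)})$. The corresponding matrix $A'$ is holomorphic in $s$.

Put $\nu=2^{j+1}$, and let $\mu_l'$ be the zeros of $D(\mu\Gamma e^{(j)})$. On this annulus, $\lambda=\lambda_0(1+\tilde O(R^{-\gamma}))$. By Lemma 5, a failing $s$ with $1\le|s|\le2$ satisfies $|\det A'|\lesssim R^{-1/4}$ and has the form
$$s=s_0(1+\sigma')^{-1/\nu},\qquad\sigma'=\tilde O(R^{-\gamma}).$$
Here $s_0$ is one of the $\nu q$ solutions of the equations $\lambda_0\tau_j(1)s_0^{-\nu}=\mu_l'$.

For each $s_0$ that occurs, the disc $|\sigma'|<1/8$ maps into $1/2<|s|<4$. By (11), Lemma 6 applies to $\det A'$ as a function of $\sigma'$. It confines the failing $\sigma'$ to one disc of radius $\tilde O(R^{-1/4})$.

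So the failing $\delta$ in the annulus lie in at most $2^{J+1}q$ discs. Their radius is $\tilde O(\Delta R^{-1/4})=\tilde O(R^{-1/2})$, which proves (ii). □

**Theorem 2.** *Let $G\in\mathcal G$ satisfy (C) at $0$, and let $x_0\in\mathcal N\cap\mathbb K^d$. Let $E$ be the set of $\lambda\in\mathbb C$ for which (2), applied to $F=\Gamma G$ from $x_0$, fails. The following hold for almost every $\Gamma\in\mathbb K^{d\times d}$, and for every $\Gamma\ne0$ if $d=1$.*

*(a) As $\lambda\to\infty$ in $E$, we have $\lambda=(1+o(1))\lambda_0$, where $D(\lambda_0F(X_k))=0$ for some Newton iterate $X_k$ of $x_0$.*

*(b) For each $\gamma>0$ and all large $R$, the set $E\cap\{|\lambda|\le R\}$ is covered by $O(\log^2R)$ discs of radius $R^{1/2+\gamma}$.*

*Consequently, (a) and (b) hold for almost every pair $(F,x_0)\in\mathcal P\times\mathbb K^d$ for which Newton's method converges.*

**Proof.** Apply Lemma 2 with $W=Q$. Let $\mathcal E_k$ consist of the vectors $e^{(j)}$, $1\le j\le k$, belonging to the $q$ zeros of $D(\mu\Gamma u_k)$. These can be chosen as Borel functions of $\Gamma u_k$; put them equal to $u_k$ if $Q(\Gamma u_k)=0$.

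For almost every $\Gamma$, these vectors and $u_k$ are then good whenever $1\le k\le\log_2\log R+C$. If $d=1$, every unit vector is good for every $\Gamma\neq0$.

Let $m\ge1$ be the first index with $t_m\le R^{-2/3}$. For large $R$, we have $J\le m\le\log_2\log R+C$. By Lemma 4, $y_{m-1}$ is holomorphic in $\lambda$ and has type $(t_m,u_m)$ for $R/4<|\lambda|<4R$.

By Lemma 5, each $\lambda\in E$ with $R\le|\lambda|\le2R$ satisfies
$$\lambda=\lambda_0(1+\sigma),\qquad\lambda_0=\mu_i/t_m,\qquad\sigma=\tilde O(R^{-\gamma})$$
for one of $q$ indices $i$. This proves (a).

Proposition 1(ii) covers these $\lambda$ by $O(\log R)$ discs of radius $3R^{1/2+\gamma}$. Sum over dyadic annuli. Since $\gamma$ can be decreased to absorb constants, (b) follows.

The conclusion of Lemma 2 used here is a Borel condition on $(G,x_0,\Gamma)$. The last assertion therefore follows from Fubini's theorem, Lemma 1 and the local diffeomorphism $\Phi$. □

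For the lower bound, we shall steer an iterate towards a second solution. The next lemma ensures that this solution captures it.

**Lemma 7.** *Fix $\varepsilon>0$, sufficiently small in terms of $G$. Let $\|Y_1\|=\varepsilon$ and $\|Y_2\|=\varepsilon^{3/2}$, where $Y_1,Y_2$ may depend on $R$. Suppose that the directions $u_k$, $1\le k\le\log_2\log R$, of both Newton orbits are good. Then there is $Y\in\{Y_1,Y_2\}$ such that (2) converges to $0$ from every point $Y+\tilde O(R^{-\gamma})$, for all $R/4\le|\lambda|\le4R$.*

**Proof.** By (8), the orbit of $Y_l$ satisfies
$$\log(1/t_k)=2^k\big(\log(1/\|Y_l\|)+O(1)\big).$$
Take the ratio of such a logarithm for $Y_2$ to one for $Y_1$. It equals $\frac32$ times an integer power of $2$, up to a factor that tends to $1$ as $\varepsilon\to0$. For small $\varepsilon$, it lies outside $[9/11,11/9]$.

Hence one of the two orbits has no $t_k$ in $[R^{-11/10},R^{-9/10}]$. For this orbit, the first $m\ge1$ with $t_m\le R^{-2/3}$ is at most $\log_2\log R$. By Lemmas 4 and 5, failure would force $Rt_m\approx1$, which is excluded. □

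**Theorem 3.** *For all $d\ge1$, $n\ge2$ and $(\alpha,\beta)\ne0$, there is a nonempty open set $\mathcal U\subset\mathcal G$ with the following property. For almost every $G\in\mathcal U$ and every $x_0\in\mathcal N\cap\mathbb K^d$, there are a zero $\eta\neq0$ of $G$ and a nonempty open set $\mathcal V\subset\mathbb K^{d\times d}$ such that the following holds for almost every $\Gamma\in\mathcal V$.*

*For each $\gamma>0$, there is a sequence $\lambda_m\to\infty$ such that (2), applied to $\Gamma G$ from $x_0$, converges to $\eta$ whenever*
$$|\lambda-\lambda_m|\le|\lambda_m|^{1/2-\gamma}.$$
*If $\mathbb K=\mathbb R$ and $n\ge3$, the $\lambda_m$ can be taken real.*

**Proof.** *Step 1: the systems.* Choose $a_0\in\mathbb K$ with $a=P(a_0)\neq0$ and $P'(a_0)\ne0$. Put
$$f(x)=\begin{cases}x(1-x/a),&n=2,\\ x(1-x/a)(1+2x/a),&n\ge3,\end{cases}\qquad G_0(x)=(f(x_1),\dots,f(x_d)).$$
Let $\mathbf 1_i$ be the $i$-th coordinate vector, and put $v_i=a_0\mathbf 1_i$. For $G_0$, we have three facts:

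- $\eta_i=P(v_i)$ is a regular zero;
- $\mu=1$ is a simple zero of $D(\mu v_i)$;
- $\operatorname{adj}M(v_i)$ is the projection onto the $i$-th axis.

Move each $v_i$ slightly in $\mathbb K^d$, so that none of its coordinates is a critical point of $P$. Define a matrix $T$, close to $I$, by $T(a\mathbf 1_i)=P(v_i)$. Let $\mathcal U$ be a small neighbourhood of $TG_0(T^{-1}\cdot)$. By the implicit function theorem, each $G\in\mathcal U$ has zeros $\eta_i=P(v_i)$ with $v_i\in\mathbb K^d$ close to $a_0\mathbf 1_i$.

For such $G$, we have $M(v_i)\eta_i=G(\eta_i)-G(0)=0$. If the perturbations are small enough, $\mu=1$ remains a simple zero of $D(\mu v_i)$. Let $u\in\mathbb K^d$ be a unit vector, and let $u^i$ be its coordinate of largest modulus. By continuity,
$$(\operatorname{adj}M(v_i))^2u=\kappa\eta_i,\qquad|\kappa-u^i/a|\le\tfrac12|u^i/a|.\tag{15}$$
In particular, $\kappa\ne0$.

By Lemma 1, we may assume that $G$ satisfies (C) at $0$ and at every $\eta_i$. Given $x_0$, pass to a subsequence of indices $m$ along which $u_m\to u$. Choose $i$ as in (15), and write $v=v_i$ and $\eta=\eta_i$.

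If $\mathbb K=\mathbb R$ and $n\ge3$, then $\kappa>0$. Indeed, $u=H(x)/\|H(x)\|$ for a real unit vector $x$, and $H(x)$ is uniformly close to $x^2/a$. So $u^i$ has the sign of $a$.

*Step 2: the matrices.* Fix a small $\varepsilon$ suitable for Lemma 7 at the zero $\eta$. Choose an invertible $\Gamma_0$ with $\Gamma_0u=v$, and let $\mathcal V$ be a small neighbourhood of $\Gamma_0$.

For $\Gamma\in\mathcal V$ and large $m$, the polynomial $D(\mu\Gamma u_m)$ has a simple zero $\hat\mu$ close to $1$. The kernel of $\hat M=M(\hat\mu\Gamma u_m)$ is a line passing within $\varepsilon^2$ of $\eta$. Choose points $Y_1,Y_2\in\mathbb K^d$ on this line, at distances $\varepsilon$ and $\varepsilon^{3/2}$ from $\eta$, as Borel functions of $\Gamma u_m$.

We apply Lemma 2 twice. First use $Q$ and the vectors $u_k$. Then use the polynomial $Q$ belonging to the zero $\eta$, with $\mathcal E_m$ consisting of the normalized vectors
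$$G(N^j(Y_l)),\qquad l=1,2,\quad1\le j\le2m.$$
Put these equal to $u_m$ where they are undefined. Fix $\Gamma\in\mathcal V$ outside the two resulting null sets.

*Step 3: the discs.* Let $R=1/t_m$. By (8), we have $m=\log_2\log R+O(1)$, and $t_k\ge R^{-3/4}$ for $k<m$. By Step 2, Lemma 4 applies to the orbit of $x_0$, and Lemma 7 applies at $\eta$. Let $Y$ be the point that Lemma 7 selects.

Apply Proposition 1(i) to $y_{m-1}$, with $\lambda=\hat\mu R(1+\sigma)$. The vector $(\operatorname{adj}\hat M)^2u_m$ lies on the line through $0$ and $Y$. By (15), it is close to $\kappa\eta$. Hence (14) gives
$$b=R^{-1}c_m\big(Y+\tilde O(R^{-\gamma})\big),\qquad|c_m|\asymp1.$$
Put $\delta_0=(c_m/R)^{1/2}$. For $|\delta-\delta_0|\le R^{-\gamma}|\delta_0|$, formula (13) yields $x_m=Y+\tilde O(R^{-\gamma})$. The method therefore converges to $\eta$.

These parameters form a disc with centre $\lambda_m=\hat\mu R(1+\sigma_*+\delta_0)$ and radius $\asymp R^{1/2-\gamma}$. Decreasing $\gamma$ absorbs the constants.

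Finally, let $\mathbb K=\mathbb R$ and $n\ge3$. Then $\hat\mu$ and $\sigma_*$ are real, by uniqueness and conjugation symmetry. Also $c_m>0$, because $\kappa>0$. Thus $\lambda_m$ is real. □

In dimension one, we can fix $\lambda$ and vary the starting point instead.

**Theorem 4.** *Let $d=1$, and let $F$ satisfy (C) at $\xi$ and at another zero $\eta$. For every sufficiently small $r>0$, every $\gamma>0$ and all large $|\lambda|$, the set of failing starting points in the complex disc $S(\xi,r)$*

*(a) is covered by $O(\log^2|\lambda|)$ discs of radius $|\lambda|^{-1/2+\gamma}$;*

*(b) contains a disc of radius $|\lambda|^{-1/2-\gamma}$.*

**Proof.** Take $\xi=0$ and $R=|\lambda|$. Every unit vector is good. By Böttcher's theorem [9], there is a conformal coordinate $\phi$ near $0$ with $\phi(0)=0$ and $\phi(N(x))=\phi(x)^2$. Moreover, $G(x)=c\phi(x)(1+O(|x|))$ with $c\ne0$.

(a) Let $x_0$ fail, and let $m\ge1$ be the first index with $t_m\le R^{-2/3}$. Then $2^m\le C\log R$. By Lemmas 4 and 5,
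$$x_0=x_0(\sigma):=\phi^{-1}\big(\omega(1+\sigma)^{2^{-m}}\big),\qquad\lambda c\,\omega^{2^m}=\mu_i,\qquad\sigma=\tilde O(R^{-\gamma}),$$
where $\mu_i$ is a zero of $D(\mu\Gamma)$. There are $O(\log R)$ possible triples $(m,i,\omega)$.

For each triple that occurs, Lemma 4 applies to the orbit of $x_0(\sigma)$ throughout $|\sigma|<1/8$. It shows that $y_{m-1}$ has type $(\mu_i(1+\sigma)/\lambda,1)$. Apply Proposition 1(ii) with $\lambda$ constant. Since $|x_0'(\sigma)|\asymp2^{-m}|\omega|\le C$, part (a) follows.

(b) Fix a small $r_1$ with $\phi^{-1}(S(0,2r_1))\subset S(0,r)$. Choose a triple with $r_1^2\le|\omega|\le r_1$. Then $|x_0'(\sigma)|\approx1$, and (14) gives $|b|\asymp R^{-1}$.

Let $Y$ be supplied by Lemma 7 at $\eta$, and put $\delta_0=(b/Y)^{1/2}$. By (13) and Lemma 7, the method converges to $\eta$ for $|\delta-\delta_0|\le R^{-\gamma}|\delta_0|$. By Koebe's theorem, the image of this disc under $x_0(\sigma)$ contains a disc of radius $\gtrsim R^{-1/2-\gamma}$. Decrease $\gamma$ to finish. □

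**Remark 1.**

(a) Theorem 2 gives an averaged statement about starting points in every dimension. Take almost any $F$ and a bounded measurable subset of Newton's basin in $\mathbb K^d$. Average the measure of its failing points over $\lambda\in\mathbb K$ with $|\lambda|\le R$. By Fubini's theorem and dominated convergence, this average tends to $0$.

(b) On the larger domain, the sixth order appears only after a delay. In the setting of Theorem 2, the proof of Lemma 4 shows that the first $\log_2\log|\lambda|-O(1)$ errors of (2) equal Newton's up to a factor $1+o(1)$.

## 3. Numerical Examples

All values below are exact.

**Example 1.** Return to (4). Here $D(v)=1-v$ and $H(u)=u^2$, so $\rho_*=1$. For any $K>1$, the first divided difference vanishes at
$$x_0=\frac1{K-1},\qquad\lambda=K^2-K^{-2}.$$
Thus the largest real interval of convergence about $0$ also has radius $(1+o(1))\lambda^{-1/2}$ as $\lambda\to+\infty$. For $\lambda=2^{16}-2^{-16}$, no theorem can give a radius above $1/255$.

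Now start far outside this ball, at $x_0=1$. The Newton iterates are $X_k=1/(2^{2^k}-1)$. By Theorem 2, method (2) converges to $0$ for all large $\lambda$, except possibly values of the form $(1+o(1))2^{2^k}$. The real exceptions in $[-R,R]$ have total length at most $R^{1/2+o(1)}$.

**Example 2.** The same equation behaves differently in infinite dimension. Let $F(\psi)=\psi+\psi^2$ on $C[0,1]$, with $(\alpha,\beta)=(-1,0)$ and $x_0(s)=s$. Newton's method converges, with $\|X_k\|=1/(2^{2^k}-1)$.

By (4), the first divided difference is multiplication by a continuous function. This function equals $1$ at $s=0$ and $5/3-4\lambda/9$ at $s=1$. It has a zero for every real $\lambda\ge15/4$. So a whole half-line of parameters fails, and the conclusion of Theorem 2 does not hold for this equation.

## 4. Conclusions

For generic polynomial systems and large parameters, no complex convergence ball for (2) can have radius above $(\rho_*+o(1))|\lambda|^{-1/2}$. Almost every point of Newton's basin can still be used, provided that $\lambda$ avoids a set of square-root size. That exponent is optimal.

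Two questions are left open. For $d\ge2$, we control the measure of the failing starting points only on average over $\lambda$. For real quadratic systems, Theorem 3 proves sharpness over complex parameters but does not determine the exponent on the real axis.
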